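# Linear Programming Relaxations of Strongly Polynomial Size for Scheduling Unrelated Machines

Claude

*Autonomous unpublished manuscript*

We study nonpreemptive scheduling of $n$ jobs on $m$ unrelated machines with machine-dependent release dates, where the total weighted completion time is to be minimized. Skutella obtained a 2-approximation algorithm for this problem, and a 3/2-approximation algorithm when all release dates are zero, from convex quadratic relaxations of strongly polynomial size. The linear programs used before lost an additional $\varepsilon$. We prove both guarantees, without $\varepsilon$, from one *linear* program of strongly polynomial size. Its time intervals start afresh at each release date and then double in length. The proof uses neither Smith's ratio rule nor convex programming, and its only outside ingredient is that linear programs can be solved in polynomial time. The program has $O(mn^3\log n)$ variables, compared with Skutella's $mn^2$. We also include a short proof of the guarantee 2 for his quadratic program itself.

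Additional Key Words and Phrases: Approximation algorithms, linear programming, randomized rounding, release dates, unrelated machines

## 1. INTRODUCTION

Linear programs indexed by time are a standard source of approximation algorithms in scheduling. They are usually too large to be solved directly, and grouping time into longer intervals usually costs a factor $1+\varepsilon$. For unrelated machines, [Skutella 2001] avoided this loss by turning to convex quadratic programming. We show that it can be avoided within linear programming, by placing the intervals differently.

*The scheduling problem.* There are $m$ machines and a set $J$ of $n$ jobs. Job $j$ has a weight $w_j\ge 0$. On machine $i$ it has a processing time $p_{ij}>0$ and a release date $r_{ij}\ge 0$. All data are rational. A schedule runs each job $j$ on one machine $i$ during an interval $[S_j,C_j)$ of length $p_{ij}$ with $S_j\ge r_{ij}$, and jobs on the same machine do not overlap. The value of the schedule is $\sum_j w_jC_j$, and $Z^*$ is the least possible value. If $p_{ij}=\infty$ is allowed, such pairs $(i,j)$ are simply omitted from all our constructions.

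*Notation.* Following [Graham et al. 1979], the problem is written $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, or $\mathrm R\,|\,|\sum w_jC_j$ if all release dates are zero. A program has *strongly polynomial size* if its numbers of variables and constraints are bounded by a polynomial in $n$ and $m$. This does not mean that it can be solved in strongly polynomial time.

*Known approximations.* Intervals of geometrically growing length were used by [Hall et al. 1997] to obtain the ratio 16/3. Schulz and Skutella [2002] let each job draw a machine and a time interval at random from an LP solution. This gave $2+\varepsilon$ in general and $3/2+\varepsilon$ without release dates; see also [Chudak 1999]. The size of their LP depends on $\varepsilon$ and on the magnitude of the data.

Skutella [2001, Theorems 3.4 and 2.10] removed both $\varepsilon$ and the dependence on the data. The ratio 3/2 was also found by [Sethuraman and Squillante 1999]. Skutella's proof of the ratio 2 has five steps:

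1. It describes optimal schedules between consecutive release dates by Smith's ratio rule.
2. It convexifies the resulting quadratic objective and verifies convexity through determinants.
3. It eliminates the starting times of the time slots by an exchange argument.
4. It solves a convex quadratic program.
5. It rounds the solution.

For the ratio 3/2 he uses a quadratically constrained program whose optimal solutions can be irrational, and he removes the resulting error by an integrality argument.

*A new choice of intervals.* Our proof has two steps: we round an LP solution, and we bound the LP optimum. Suppose that a job draws time $t$ and that $\rho$ is the latest release date up to $t$. The job then waits for at most $\rho$ units of idle time and, in expectation, for about $t$ units of other work. A factor 2 allows it to wait for $2t$. The difference $t-\rho$ is unused, so the interval containing $t$ may be as long as $t-\rho$ at no cost. Intervals can therefore double in length after each release date.

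For integral data, this observation gives a polynomial-time 2-approximation in a few lines (Section 4.1). Keeping only the scales close to some processing time makes the size strongly polynomial (Section 4.2). The same LP has ratio 3/2 when all release dates are zero (Section 3).

The rounding procedure and the division of waiting time into idle time and work are those of [Schulz and Skutella 2002]. Bounding the idle time by the latest release date is taken from [Skutella 2001, Lemma 3.5]. Averaging over the instants at which a job runs is the mean busy time idea of [Goemans 1997]. Scales that double from a release date onwards are familiar from flow time problems; see [Bansal and Pruhs 2014]. What we add is the grid and the proofs that it loses nothing in either ratio. We have not found these in the literature.

*Related recent results.* Better ratios are known, with more involved proofs. Im and Li [2016] reach 1.8786 with release dates, using a numerically optimized distribution. They also give a short analysis with factor 2, but for an LP of pseudopolynomial size whose compression again costs $1+\varepsilon$. Without release dates, [Bansal et al. 2016] first went below 3/2. Computer-assisted analyses give $1.36+\varepsilon$ [Li 2025] and $1.3168+\varepsilon$ [Tong and Xu 2026]. None of these results is used here.

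*Organization of the paper.* Section 2 introduces the LP and its rounding. Sections 3 and 4 bound its optimum without and with release dates. The proof of the main result, Theorem 4.1, consists of Section 2 and Lemma 4.3. Section 5, on which nothing else depends, treats Skutella's quadratic program.

## 2. SCHEDULING ON A TIME GRID

### 2.1 A linear program

A *grid* for machine $i$ is a finite set $T_i$ of rational times that contains all release dates $r_{ij}$ and begins with the earliest of them. Two consecutive points $a<b$ of $T_i$ form an *interval* $I=[a,b)$ of machine $i$. Intervals of different machines are regarded as distinct. Let $\rho_I$ be the latest release date on machine $i$ that is at most $a$. The *price* of $I$ is

$$c_I=\rho_I+\frac{a+b}{2}.$$

Job $j$ has a variable $x_{jI}$ for each such interval with $a\ge r_{ij}$. For all other intervals we set $x_{jI}=0$. Define the linear expressions

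$$\Lambda_i(b)=\sum_{\substack{I\text{ of }i\\ I\subseteq[0,b)}}\ \sum_{j}p_{ij}x_{jI},
\qquad
D_j=\sum_i\sum_{I\text{ of }i}x_{jI}\,(c_I+p_{ij}).$$

Thus $\Lambda_i(b)$ is the load placed to the left of $b$, and $D_j$ will bound the expected completion time of $j$. The program $(LP)$ is

$$
\begin{aligned}
\text{minimize}\quad & \sum_j w_jD_j\\
\text{subject to}\quad & \sum_I x_{jI}=1 &&\text{for all } j, &&(1)\\
& \Lambda_i(b)\le b &&\text{for all } i\text{ and } b\in T_i, &&(2)\\
& x\ge 0 .
\end{aligned}
$$

We write $Z^*_{LP}$ for its optimum. Except in Section 4.1, we use the following grid. Put $L=\lceil\log_2 4n\rceil$ and $\delta=2^{-L}\le 1/(4n)$, and let

$$T_i=\{r_{ij}: j\in J\}\ \cup\ \{r_{ij}+2^{\ell}p_{ik}: j,k\in J,\ \ell=-L,\dots,L\}.\tag{3}$$

With this grid, $(LP)$ has $O(mn^3\log n)$ variables and $O(mn^2\log n)$ constraints of types (1) and (2). Its coefficients have polynomial encoding length. An optimal solution can therefore be computed in polynomial time, as for any rational linear program [Khachiyan 1979].

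### 2.2 Randomized rounding

Algorithm INTERVAL ROUNDING turns a feasible solution $x$ into a schedule.

1. Each job $j$ independently draws an interval $I$, with probability $x_{jI}$, and goes to the machine of $I$.
2. Each machine sequences its jobs by their intervals, from left to right. One fair coin decides whether all ties are broken by increasing or by decreasing job index.
3. Each job starts as early as this sequence and its release date permit.

**Lemma 2.1.** *For any grids and any feasible solution $x$ to $(LP)$, the schedule satisfies $\mathrm E[C_j]\le D_j$ for every job $j$. A schedule of value at most $\sum_j w_jD_j$ can also be found deterministically in polynomial time.*

*Proof.* Suppose that $j$ draws the interval $I=[a,b)$ of machine $i$. Let $W_j$ be the total processing time of the jobs ahead of $j$ on this machine. These jobs and $j$ are all released by time $\rho_I$, so the machine is never idle between $\rho_I$ and $C_j$. Hence

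$$C_j\le \rho_I+W_j+p_{ij}.\tag{4}$$

Another job is ahead of $j$ if it draws an earlier interval of machine $i$, and with probability 1/2 if it draws $I$. By independence and (2),

$$\mathrm E[W_j\mid j\text{ draws }I]\le\frac{\Lambda_i(a)+\Lambda_i(b)}{2}\le\frac{a+b}{2}.$$

So the conditional expectation of the right-hand side of (4) is at most $c_I+p_{ij}$. Averaging over $I$ gives $\mathrm E[C_j]\le D_j$.

For the second claim, let $U$ be the weighted sum of the right-hand sides of (4). It is a sum of terms that each depend on the coin and on at most two draws, so its conditional expectations can be computed in polynomial time. Fix the coin and then the draws, one at a time, never increasing the conditional expectation of $U$. The resulting schedule has value at most $\mathrm E[U]\le\sum_j w_jD_j$. □

### 2.3 From schedules to LP solutions

It remains to bound $Z^*_{LP}$ from above. Take a schedule, and send each instant $t$ at which a machine is busy to some interval $I(t)$ of that machine. If $j$ runs on machine $i$, let $x_{jI}$ be the fraction of $[S_j,C_j)$ that is sent to $I$. Then (1) holds, and $\Lambda_i(b)$ is the total length of the instants sent to the left of $b$. Moreover,

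$$D_j=p_{ij}+\frac1{p_{ij}}\int_{S_j}^{C_j}c_{I(t)}\,dt.\tag{5}$$

The *natural solution* sends each instant to the interval that contains it. It is feasible whenever the grid extends to the last completion time. Indeed, release dates are grid points, and a machine does at most $b$ units of work before time $b$.

## 3. THE CASE WITHOUT RELEASE DATES

If all release dates are zero, the grid (3) consists of 0 and the numbers $2^\ell p_{ik}$. The price of an interval is then its midpoint.

**Theorem 3.1.** *Solving $(LP)$ with the grid (3) and rounding the solution is a 3/2-approximation algorithm for $\mathrm R\,|\,|\sum w_jC_j$, in both the randomized and the deterministic version.*

Some optimal schedule has no idle time. The theorem therefore follows from Lemma 2.1 and the next lemma.

**Lemma 3.2.** *If all release dates are zero, the natural solution of any schedule without idle time is feasible and satisfies $D_j\le\frac32C_j$ for all $j$.*

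*Proof.* Fix a job $j$ on machine $i$, and write $S,C,p$ for $S_j,C_j,p_{ij}$. Let $q$ be the largest processing time among the jobs completed on this machine by time $C$. Then $q\le C\le nq<2^Lq$, so $C$ lies between two grid points $2^\ell q\le C<2^{\ell+1}q$. In particular the grid extends beyond $C$, which gives feasibility. The interval $[a,b)$ containing $C$ satisfies $b\le 2a$. It also satisfies $a\ge p$, because $p$ is a grid point and $p\le C$.

Put $s=\max\{S,a\}$ and $d=C-s$. Since $s\ge S$ and $s\ge p$, we have $d\le p$ and $d\le S$. Hence

$$ds=Sp-(S-d)(p-d)\le Sp .$$

The function $c_{I(t)}-t$ has integral zero over a whole interval, and nonpositive integral over a final part of an interval. Its integral over $[S,s)$ is therefore nonpositive. Using $a\le s$ and $b-C\le b-a\le a\le s$, we obtain

$$\int_S^C\big(c_{I(t)}-t\big)\,dt\ \le\ d\cdot\frac{a+b-s-C}{2}\ \le\ \frac{ds}{2}\ \le\ \frac{Sp}{2}.$$

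By (5), $D_j\le p+(S+p/2)+S/2=\frac32C$. □

## 4. THE CASE WITH RELEASE DATES

We now prove the main result.

**Theorem 4.1.** *Solving $(LP)$ with the grid (3) and rounding the solution is a 2-approximation algorithm for $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, in both the randomized and the deterministic version.*

By Lemma 2.1 it suffices to show that $Z^*_{LP}\le 2Z^*$. The average of $2t$ over $[S_j,C_j)$ is $2C_j-p_{ij}$. So (5) gives $D_j\le 2C_j$ as soon as the instants $t$ of job $j$ pay a price of at most $2t$ on average.

We consider one machine at a time and write $\rho(t)$ for its latest release date that is at most $t$.

### 4.1 A simple grid of polynomial size

We first show the idea on a simpler grid, whose size is polynomial but depends on the data.

**Proposition 4.2.** *Let all processing times and release dates be integers, and put $H=\max_{i,j} r_{ij}+\sum_{i,j}p_{ij}$. If $T_i$ consists of the points $r_{ij}$ and $r_{ij}+2^\ell$ for $j\in J$ and $\ell=0,\dots,\lceil\log_2H\rceil$, then $Z^*_{LP}\le2Z^*$.*

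*Proof.* Take the natural solution of an optimal schedule in which each job starts as early as its sequence permits. All starting times are integers, and all jobs finish by time $H$. Consider a busy instant $t$ with $I(t)=[a,b)$, and put $r=\rho(t)$.

If $t\ge r+1$, then $b-r\le2(t-r)$, so $c_{I(t)}\le r+b\le 2t$. Otherwise $I(t)=[r,r+1)$. The job fills this interval, whose price $2r+\frac12$ is below the average of $2t$ over it. □

Together with Lemma 2.1, this is already a complete proof that the ratio 2 can be achieved in polynomial time.

### 4.2 A grid of strongly polynomial size

The grid (3) skips all scales that are far from every processing time. This leaves some long intervals, and a very short job may happen to run early in one of them. We therefore let each instant choose its interval by price instead of by position. Theorem 4.1 follows from the next lemma, applied to an optimal schedule.

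**Lemma 4.3.** *For the grid (3) and any feasible schedule, there is a feasible solution to $(LP)$ with $D_j\le2C_j$ for all $j$.*

*Proof.* Fix a machine and omit its index. Give each instant $t$ at which job $j$ runs the budget

$$B(t)=2t-\tfrac12\big(t-\rho(t)\big)+\delta p_j ,$$

and send it to the rightmost interval $I(t)$ whose price is at most $B(t)$. For every release date $r\le t$ we have $\rho(t)\ge r$, and hence

$$B(t)\ge 2r+\tfrac32(t-r)+\delta p_j.\tag{6}$$

The interval that starts at $r_j$ ends no later than $r_j+\delta p_j$, so by (6) it is affordable. Thus $I(t)$ exists and does not start before $r_j$, and Section 2.3 defines a vector $x$ satisfying (1).

*The bound on $D_j$.* The release dates cut $[S_j,C_j)$ into at most $n$ pieces. On a piece of length $q$, the integral of $t-\rho(t)$ is at least $q^2/2$. By the Cauchy–Schwarz inequality, its integral over $[S_j,C_j)$ is at least $p_j^2/(2n)$. Now (5) and $c_{I(t)}\le B(t)$ give

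$$D_j\le p_j+(2C_j-p_j)-\frac{p_j}{4n}+\delta p_j\le 2C_j .$$

*The constraints (2).* The last grid point is at least $2^L\max_j p_j$, which exceeds the total work. Any other grid point $b$ starts an interval $I$. Put $r=\rho_I$ and write $I=[r+v,\,r+v')$, so that $b=r+v$ and $c_I=2r+(v+v')/2$.

Instants before $r$ contribute at most $r$ to $\Lambda(b)$. It remains to show that instants $t\ge r$ contribute at most $v$. If such an instant of a job $j$ contributes, then it cannot afford $I$, and (6) yields

$$\tfrac32(t-r)+\delta p_j<\tfrac12(v+v').\tag{7}$$

If $v'\le2v$, then (7) implies $t<r+v$. These instants have total length at most $v$.

If $v'>2v$, then (7) implies $\delta p_j<v'$. The points $r+2^\ell p_j$ belong to the grid, so none of the numbers

$$\delta p_j,\ 2\delta p_j,\ 4\delta p_j,\ \dots,\ 2^Lp_j$$

lies strictly between $v$ and $v'$. The first is therefore at most $v$. Doubling cannot jump from at most $v$ to at least $v'$, so all of them are at most $v$. In particular $p_j\le v/n$. The jobs with this property have total length at most $v$. □

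Lemma 2.1 also shows that $Z^*\le Z^*_{LP}$. We have thus obtained relaxations of strongly polynomial size.

**Corollary 4.4.** *With the grid (3) and its objective halved, $(LP)$ is a relaxation of $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$ whose optimum lies in $[Z^*/2,\,Z^*]$. If all release dates are zero, multiplying the objective by 2/3 instead gives an optimum in $[2Z^*/3,\,Z^*]$.*

## 5. THE CONVEX QUADRATIC PROGRAM

Skutella states his theorem for a particular program $(CQP)$. For completeness we prove this form too, in a way that avoids steps 1 and 3 of his proof and the determinants of step 2. The ingredients here are known. The fractional solution below appears in his treatment of preemption [Skutella 2001, Lemma 4.2], the lower bound is the mean busy time bound of [Goemans 1997], and the integral of squares is as in [Cole et al. 2011].

The sorted release dates of machine $i$ divide time into $n$ *slots*. The last slot is unbounded, and equal release dates give empty slots. Let $\rho_\sigma$ be the start of slot $\sigma$, and let $i$ always denote the machine of $\sigma$. Let $\prec_i$ order the jobs by nonincreasing $w_j/p_{ij}$, with ties broken by index.

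The variables $z_{\sigma j}\ge0$ satisfy $\sum_\sigma z_{\sigma j}=1$ and vanish if $\rho_\sigma<r_{ij}$. The load $\sum_jp_{ij}z_{\sigma j}$ of each slot is at most its length. The program $(CQP)$ minimizes $\sum_jw_j\hat C_j$, where

$$\hat C_j=\sum_\sigma z_{\sigma j}\Big(\rho_\sigma+\frac{1+z_{\sigma j}}2\,p_{ij}+\sum_{k\prec_i j}z_{\sigma k}p_{ik}\Big).$$

To round $z$, each job $j$ independently draws a slot $\sigma$ with probability $z_{\sigma j}$. Each machine serves its slots in order and the jobs of a slot in the order $\prec_i$. It starts each job as early as possible, but not before its slot begins.

**Theorem 5.1** ([Skutella 2001, Theorem 3.4]). *Solving $(CQP)$ and rounding the solution is a randomized 2-approximation algorithm for $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$.*

*Proof.* For $\theta\ge0$, let $Y_\sigma(\theta)$ be the sum of $p_{ij}z_{\sigma j}$ over the jobs with $w_j/p_{ij}>\theta$. Two jobs both occur in this sum exactly when $\theta$ is below the smaller of their ratios. Expanding the square therefore gives

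$$\sum_jw_j\hat C_j=\frac12\sum_{\sigma,j}w_jp_{ij}z_{\sigma j}+\sum_\sigma\int_0^\infty\Big(\rho_\sigma Y_\sigma(\theta)+\tfrac12Y_\sigma(\theta)^2\Big)\,d\theta.\tag{8}$$

Each $Y_\sigma(\theta)$ is linear in $z$, so the objective is convex. A convex quadratic function with rational coefficients can be minimized over a rational polytope in polynomial time [Kozlov et al. 1979].

Given a schedule, let $z_{\sigma j}$ be the fraction of job $j$ that is processed during $\sigma$. This solution is feasible. Within $\sigma$, the jobs of ratio above $\theta$ occupy a subset of $[\rho_\sigma,\infty)$ of length $Y_\sigma(\theta)$. The integral of $t$ over such a set is at least the integrand in (8). Writing $p_j$ for the processing time of $j$ in the schedule, the last sum in (8) is thus at most

$$\sum_j\frac{w_j}{p_j}\int_{S_j}^{C_j}t\,dt=\sum_jw_j\Big(C_j-\frac{p_j}2\Big).$$

The first sum in (8) equals $\frac12\sum_jw_jp_j$. Hence the optimum of $(CQP)$ is at most $Z^*$.

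Finally, suppose that $j$ draws $\sigma$. Then (4) holds with $\rho_\sigma$ in place of $\rho_I$. The earlier slots have total length at most $\rho_\sigma$, so the conditional expectation of $W_j$ is at most $\rho_\sigma+\sum_{k\prec_ij}z_{\sigma k}p_{ik}$. Averaging over $\sigma$ gives $\mathrm E[C_j]\le2\hat C_j$. □

## 6. CONCLUSION

The ratios 2 and 3/2 can both be obtained exactly from one interval-indexed linear program of strongly polynomial size. The bounds hold job by job, and the weights enter only in the objective. The cost of this simplicity is a factor $O(n\log n)$ in the number of variables, and it would be interesting to remove it. We have not considered the results of [Skutella 2001] on preemption or on semidefinite relaxations for two machines.
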